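# When Finitely Many Particles Suffice: Dimension-Free Bernoulli Factories for Infinite-Dimensional Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle methods for infinite-dimensional games replace a probability measure by $N$ samples, and typically incur a bias that decays polynomially in $N$. We determine when this bias can be removed. Consider a functional of a probability measure on an arbitrary space, with values in $[\varepsilon,1-\varepsilon]$. We prove that it has a $[0,1]$-valued unbiased estimator whose sample size has uniformly exponential tails if and only if it is the limit of its mean plug-in estimates and is uniformly analytic in total variation. Radius of analyticity $r$ gives sample size $O(\varepsilon^{-1}r^{-2})$, and sample size $n$ forces radius $\Omega(1/n)$. The exponents of $r$ and $n$ are optimal, and no constant depends on the space. Hölder smoothness of order $s>2$, in place of analyticity, gives finite moments of all orders below $s/2$.

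We draw two consequences. First, take zero-sum games with bounded payoffs and a divergence regularizer with a positive link function, where the reference measures are accessible only by sampling. Their equilibria can all be sampled with exponentially small error exactly when the link is analytic. If the link has smoothness order $s>2$, the best polynomial exponent is $s/2$. Second, take analytic, strongly convex-concave payoffs with bounded interaction. Bounded analytic observables of infinite-particle gradient descent-ascent can then be estimated without bias, with a particle count independent of the dimension and of the number of iterations.

## 1 Introduction

A mixed strategy in a continuous game is a probability measure, and algorithms represent it by particles [10, 12, 16]. Variational transport [16] is a model case. It draws $N$ particles from a fixed distribution and moves them by gradient descent-ascent (GDA). Under a two-sided Polyak-Łojasiewicz (PL) condition, its error bound consists of an optimization term that decays geometrically and a statistical term of order $N^{-1/2}$. The authors of [16] identify the statistical term as the bottleneck.Some statistical error is unavoidable, since $N$ samples cannot describe an unknown measure to accuracy better than $N^{-1/2}$. A player, however, needs only one draw from her strategy. If her particles are private, the strategy she plays is the *law* of her output, and only the bias of that law matters. Bias is also the part of the error that averaging over runs cannot remove. This leads to the question: *Which infinite-dimensional computations can finitely many particles reproduce without bias, and how many particles does it take?*

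Our contributions are the following.

1. For functionals bounded away from $0$ and $1$, we characterize unbiased simulation with exponential tails, with optimal dimension-free exponents in both directions (Theorem 4.1). We also treat finite smoothness (Theorem 4.2).
2. For bilinear games regularized in variational form, we show that the attainable particle error is equivalent to a smoothness property of the regularizer (Theorem 4.3). Payoffs need only be bounded and measurable.
3. For analytic, strongly convex-concave payoffs with bounded interaction, we remove the particle bias from analytic observables of the GDA iterates, uniformly in time and dimension (Theorem 4.4).

We count particles and assume exact real arithmetic. Our results concern bias. They do not improve the Monte Carlo rate of estimation, and they do not cover the general PL games of [16].

**Related work.** Guarantees for Langevin particle methods are polynomial in the inverse accuracy [3, 12, 14], and sharp propagation of chaos gives a one-particle error of order $1/N$ [1]. Bias corrections for mean-field optimization are studied in [8]. The closest dimension-free work is that of Chassagneux, Szpruch and Tse [4]. They expand the bias of smooth functionals in powers of $1/N$ and reach any fixed order by extrapolation. Our one-step identity is a Lindeberg replacement of the kind they use. Iterated bootstrap corrections appear in [13]. High-accuracy sampling of a single distribution from noisy queries is studied in [5].

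Producing a coin of bias $\Phi(p)$ from coins of unknown bias $p$ is the Bernoulli factory problem [11]. For one coin, Nacu and Peres [17] proved that exponential tails correspond to analyticity. Holtz, Nazarov and Peres [9] matched non-integer smoothness $s$ with tails $N^{-s/2}$. Theorems 4.1 and 4.2 are infinite-dimensional counterparts of these results, although Theorem 4.2 misses the endpoint attained in [9]. Multiparameter results address existence [19] or particular sampling tasks [7, 18]. We know of no earlier dimension-free characterization. We also borrow randomized truncation [15, 20], repeated approximation of a residual [11], extrapolation of Bernstein-type operators [2], and Bernstein's method for inverse theorems [6].

**Notations.** We write $\mathcal P(\mathcal Z)$ for the probability measures on a measurable space $\mathcal Z$, and $\widehat m_M$ for the empirical measure of $M$ independent draws from $m$. Products of vectors, and scalar functions of vectors, are taken coordinatewise. Positive constants $C,c$ may change from line to line.

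## 2 Problem Formulation and Functionals of Measures

### 2.1 Infinite-Dimensional Games in Variational Form

A *link* is a $C^1$ function $\varphi:\mathbb R\to(0,\infty)$ with $\varphi'>0$ and $\varphi(0)=1$. It defines a conjugate $\psi^*(t)=\int_0^t\varphi$ and a divergence
$$
D(\mu\|\mu_0)=\sup_{g\ \text{bounded}}\Big\{\int g\,d\mu-\int\psi^*(g)\,d\mu_0\Big\}.
$$
Let $\mu_0\in\mathcal P(\mathcal X)$ and $\nu_0\in\mathcal P(\mathcal Y)$ be reference measures. Let $f$ be measurable with $|f|\le B$, where $B\ge1$. We consider
$$
\min_\mu\max_\nu\ \iint f\,d\mu\,d\nu+D(\mu\|\mu_0)-D(\nu\|\nu_0).\tag{2.1}
$$

**Proposition 2.1.** The game (2.1) has a unique Nash equilibrium $(\mu^*,\nu^*)$. It is characterized by
$$
\frac{d\mu^*}{d\mu_0}=\varphi\Big(a-\int f(\cdot,y)\,\nu^*(dy)\Big),\qquad
\frac{d\nu^*}{d\nu_0}=\varphi\Big(a'+\int f(x,\cdot)\,\mu^*(dx)\Big),\tag{2.2}
$$
where $a,a'\in[-B,B]$ are normalizing constants.

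*Proof.* See §C.1. □

**Example 2.2.** The link $e^t$ gives the KL-regularized game in Example 2.4 of [16]. The link $(t+\sqrt{t^2+4})/2$ gives $D=\frac12\chi^2(\mu\|\mu_0)+\mathrm{KL}(\mu_0\|\mu)$.

### 2.2 Measurement of Particle Algorithms

**Definition 2.3.** A *particle algorithm* reads independent particles $Z_1,Z_2,\ldots\sim m$, may use auxiliary randomness, and stops after an almost surely finite number $N$ of particles. It has no other access to $m$.

- It has *scale* $n\in\mathbb N$ if $\mathbb P(N>jn)\le2^{-j}$ for all $m$ and all integers $j\ge1$.
- It is a *factory* for $\Phi:\mathcal P(\mathcal Z)\to[0,1]$ if its output $W$ lies in $[0,1]$ and $\mathbb EW=\Phi(m)$ for all $m$.

For the game (2.1), particles come from $\mu_0\otimes\nu_0$, and the algorithm may evaluate $f$. Its *error* is the total variation distance between the law of its output and $\mu^*\otimes\nu^*$. It is *exact* if the error is zero.

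### 2.3 Regularity of Functionals

A *section* of $\Phi$ is a function $\phi(p)=\Phi(\sum_{i\le M}p_i\delta_{z_i})$ on a finite simplex. We always assume that it is jointly measurable in $(p,z_1,\ldots,z_M)$. Derivatives of sections are required to extend continuously to the boundary. They are normed as multilinear forms on zero-sum vectors with the $\ell_1$ norm.

**Definition 2.4.** The functional $\Phi$ is

- *consistent* if $\mathbb E\Phi(\widehat m_M)\to\Phi(m)$ for every $m$;
- *$r$-analytic* if every section satisfies $\|D^j\phi\|\le j!\,r^{-j}$ for all $j\ge1$.

For non-integer $s$, let $\|\Phi\|_s$ be the supremum of the $C^s$ norms of the sections. This norm bounds the derivatives of order at most $\lfloor s\rfloor$ and the $(s-\lfloor s\rfloor)$-Hölder constant of the top derivative in $\ell_1$.

Suppose every section extends holomorphically, with modulus at most $1$, to the complex $\ell_1$-ball of radius $\varrho$ in $\{\sum p_i=1\}$ around each point of the simplex. Cauchy's formula on a polydisc of radii $\varrho/j$ gives
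$$
\|D^j\phi\|\le(j/\varrho)^j\le j!\,(e/\varrho)^j.\tag{2.3}
$$
Thus $\Phi$ is $(\varrho/e)$-analytic.

## 3 An Unbiased Particle Algorithm

### 3.1 Replacing a Measure by Particles

Let $\mathcal Z$ be finite, let $m\in\mathcal P(\mathcal Z)$, and let $\alpha$ be a nonnegative measure of mass $1-b$. We replace $bm$ by particles of weight $1/k$, one at a time. For independent $Z',Z'',Z_1,Z_2,\ldots\sim m$ and $0<t\le b$, put
$$
\sigma_t=\int_0^t\delta_{Z_{\lceil k\tau\rceil}}\,d\tau,\qquad
\omega(t)=\min\{\lceil kt\rceil/k,\ b\}-t\in[0,1/k].
$$

**Proposition 3.1.** If $\Psi$ is twice continuously differentiable on $\mathcal P(\mathcal Z)$, then
$$
\begin{aligned}
\Psi(\alpha+bm)={}&\mathbb E\Psi(\alpha+\sigma_b)\\
&-\int_0^b\omega(t)\,\mathbb E\,D^2\Psi\big(\alpha+\sigma_t+(b-t)m\big)\big[\delta_{Z_{\lceil kt\rceil}}-\delta_{Z'},\ \delta_{Z_{\lceil kt\rceil}}-\delta_{Z''}\big]\,dt.
\end{aligned}\tag{3.1}
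$$

*Proof.* On the $i$-th cell $(t_0,t_1]$, the path $\gamma(t)=\alpha+\sigma_t+(b-t)m$ has constant velocity $v=\delta_{Z_i}-m$. Hence
$$
\Psi(\gamma(t_1))-\Psi(\gamma(t_0))=(t_1-t_0)D\Psi(\gamma(t_0))[v]+\int_{t_0}^{t_1}(t_1-t)D^2\Psi(\gamma(t))[v,v]\,dt.
$$
The first term has mean zero, because $Z_i$ is independent of $\gamma(t_0)$. Sum over the cells. By bilinearity, the two copies of $m$ in $[v,v]$ may be replaced by $\delta_{Z'}$ and $\delta_{Z''}$. □

The remainder in (3.1) has the same form as its left side, so the identity can be iterated. At a fixed resolution $k$, the bounds on the resulting series diverge, since the $j$-th is of order $(2j)!/(j!\,k^j)$ up to an exponential factor. We therefore use resolution $jn$ in the $j$-th application. This supplies the missing factor $1/j!$, while the number of particles grows only linearly in $j$.

### 3.2 The Algorithm

**Algorithm 1** (unbiased evaluation of $\Phi$; parameter $n\in\mathbb N$).

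1. Draw $n$ particles and set $X_0=\Phi(\widehat m_n)$.
2. Draw $\ell\ge1$ with $\mathbb P(\ell=j)=2^{-j}$. Sort $\ell$ independent uniform points to obtain $0=t_0<t_1<\dots<t_\ell<t_{\ell+1}=1$.
3. For $j=1,\ldots,\ell+1$, cut $(t_{j-1},t_j]$ from the left into cells of length $1/(jn)$, the last possibly shorter. Draw one particle per cell and weight it by the length of the cell. Let $\alpha$ be the resulting probability measure.
4. For $j=1,\ldots,\ell$, let $U_j$ be the particle of the cell ending at $t_j$. Draw two more particles $U_j',U_j''$ and set
$$
h_{2j-1}=\delta_{U_j}-\delta_{U'_j},\quad h_{2j}=\delta_{U_j}-\delta_{U''_j},\quad
\omega_j=\min\Big\{t_{j-1}+\frac{\lceil jn(t_j-t_{j-1})\rceil}{jn},\,1\Big\}-t_j.
$$
5. Output $W=X_0+2^\ell X_\ell$, where
$$
X_\ell=\frac{(-1)^\ell}{\ell!}\,\omega_1\cdots\omega_\ell\,D^{2\ell}\Phi(\alpha)[h_1,\ldots,h_{2\ell}].
$$

The derivative is that of the section through the particles drawn. The number of particles is independent of their values.

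## 4 Main Results

### 4.1 Statistical Analysis for General Functionals

**Theorem 4.1 (Exponential Tails and Analyticity).** Let $\mathcal Z$ be any measurable space and let $\Phi:\mathcal P(\mathcal Z)\to[\varepsilon,1-\varepsilon]$, where $\varepsilon>0$.

(a) If $\Phi$ is consistent and $r$-analytic, then Algorithm 1 with $n=\lceil32/(\varepsilon r^2)\rceil$ is a factory for $\Phi$ of scale $7n$.

(b) If $\Phi$ has a factory of scale $n$, then $\Phi$ is consistent and $1/(55n)$-analytic.

(c) Neither the power $r^{-2}$ in (a) nor the power $n^{-1}$ in (b) can be improved.

*Proof.* See §A. □

In particular, for fixed $\varepsilon$, a family of consistent functionals has factories of polynomial scale exactly when its radius of analyticity is inverse polynomial. Stopping Algorithm 1 at a budget of $N$ particles leaves a bias of at most $2\cdot2^{-N/(7n)}$.

**Theorem 4.2 (Finite Smoothness).** Let $s>2$ be non-integer, $1\le q<s/2$ and $H\ge1$. Suppose $\Phi:\mathcal P(\mathcal Z)\to[\varepsilon,1-\varepsilon]$ is consistent and $\|\Phi\|_s\le H$. Then $\Phi$ has a factory with
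$$
(\mathbb EN^q)^{1/q}\le C_{s,q}\,H/\varepsilon.
$$

*Proof.* See §B. □

This factory evaluates infinite sums over resamplings of its particles. We make no claim about its arithmetic cost.

### 4.2 Equilibria of Regularized Games

**Theorem 4.3 (Particle Complexity of Games).** Fix a link $\varphi$.

(A) The following are equivalent.

1. The link $\varphi$ is real-analytic.
2. For each $B$ there is an $n$ such that all games (2.1) with $|f|\le B$, on all spaces, have an exact algorithm of scale $n$.
3. For each $3\times2$ payoff matrix there are algorithms using at most $N$ particles with error at most $Ce^{-cN}$, uniformly in $(\mu_0,\nu_0)$.

(B) For $s>2$, the following are equivalent.

1. The link $\varphi$ is locally $C^{s'}$ for all $s'<s$.
2. For each $B$ and each $0<q<s/2$, all games (2.1) with $|f|\le B$, on all spaces, have an exact algorithm with $\mathbb EN^q\le C(\varphi,B,q)$.
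3. For each $3\times2$ payoff matrix and each $0<q<s/2$, there are algorithms using at most $N$ particles with error $O(N^{-q})$, uniformly in $(\mu_0,\nu_0)$.

In (A), one may take $n=O(\Lambda^{15}B^{12})$. Here $\Lambda\ge1$ is any number such that $\varphi,\varphi'\in[1/\Lambda,\Lambda]$ on $[-2B,2B]$, and $\varphi$ extends holomorphically, with modulus at most $\Lambda$, to the $1/\Lambda$-neighborhood of that interval.

*Proof.* See §C. □

The rate is therefore the same for games on arbitrary spaces as for $3\times2$ games. For the KL link, $\Lambda=e^{O(B)}$, and our bound is exponential in $B$. For the second link of Example 2.2, $\Lambda=O(B^2)$. In that case polynomially many reference particles give an exact equilibrium draw, with no PL condition and no regularity of $f$.

For $\varphi(t)=e^t+\max\{t,0\}^s$ with non-integer $s>2$, the supremum of attainable exponents is $s/2$. Since our exact algorithms are built from Theorem 4.2, that theorem fails for every $q>s/2$.

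### 4.3 Iterates of Descent-Ascent

Now let $f$ be defined on $\mathbb R^d\times\mathbb R^d$. For $z=(x,y)$ and $z'=(x',y')$, put
$$
V(z,z')=\big(\nabla_xf(x,y'),\,-\nabla_yf(x',y)\big).
$$
Infinite-particle GDA is the recursion
$$
z_{k+1}=z_k-\eta\int V(z_k,z')\,\pi_k(dz')+\xi_k,\qquad\pi_k=\mathrm{Law}(z_k).\tag{4.1}
$$
A particle is now an independent copy of $(z_0,\xi_0,\ldots,\xi_{K-1})$. With $\xi_k=0$, (4.1) is the simultaneous form of the ideal transport update of [16] for a bilinear objective. With Gaussian $\xi_k$, it is the infinite-particle form of the min-max Langevin algorithm [3].

Let $\mathcal T=\{z\in\mathbb C^{2d}:\|\mathrm{Im}\,z\|_2<1\}$.

**Theorem 4.4 (No Particle Bias, Uniformly in Time).** Assume that $f$ is $1$-strongly convex in $x$ and $1$-strongly concave in $y$. Assume that $V$ extends holomorphically to $\mathcal T\times\mathcal T$, where
$$
\|\partial_zV\|\le L,\qquad\|\partial_{z'}V\|\le L,\qquad\|V(z,z')-V(z,z'')\|_2\le L.
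$$
Let $0<\eta\le1/(4L^2)$. Let $h$ be holomorphic on $\mathcal T$, real on $\mathbb R^{2d}$, and bounded by $1$. Then for every $K$ there is a particle algorithm of scale $CL^8$ whose output lies in $[-2,2]$ and has mean exactly $\int h\,d\pi_K$. The constant $C$ is absolute.

*Proof.* See §D. □

With a budget of $N$ particles, the bias is at most $C\exp(-cN/L^8)$ for all $d$ and $K$. The assumptions exclude unbounded bilinear couplings. They hold with $L=O(1)$ when $f$ is $\|x\|^2-\|y\|^2$ plus any average of terms $\sin\langle a,x\rangle\sin\langle a',y\rangle$ over unit vectors $a,a'$.

## References

[1] Arnese, M. and Lacker, D. (2026). Sharp propagation of chaos for mean field Langevin dynamics, control, and games. *arXiv:2603.10988*.

[2] Butzer, P. L. (1953). Linear combinations of Bernstein polynomials. *Canadian Journal of Mathematics* **5**.

[3] Cai, Y., Mitra, S., Wang, X. and Wibisono, A. (2025). On the convergence of min-max Langevin dynamics and algorithm. *Conference on Learning Theory*.

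[4] Chassagneux, J.-F., Szpruch, L. and Tse, A. (2022). Weak quantitative propagation of chaos via differential calculus on the space of measures. *Annals of Applied Probability* **32**.

[5] Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. *arXiv:2602.14342*.

[6] DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

[7] Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2017). Bernoulli factories and black-box reductions in mechanism design. *arXiv:1703.04143*.

[8] Finite-particle bias correction for entropy-regularised mean-field optimisation (2026). *arXiv:2612.13331*.

[9] Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constructive Approximation* **33**.

[10] Hsieh, Y.-P., Liu, C. and Cevher, V. (2019). Finding mixed Nash equilibria of generative adversarial networks. *International Conference on Machine Learning*.

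[11] Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* **4**.

[12] Kim, J., Yamamoto, K., Oko, K., Yang, Z. and Suzuki, T. (2024). Symmetric mean-field Langevin dynamics for distributional minimax problems. *International Conference on Learning Representations*.

[13] Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Annals of Statistics* **50**.

[14] Kook, Y., Zhang, M. S., Chewi, S., Erdogdu, M. A. and Li, M. (2024). Sampling from the mean-field stationary distribution. *arXiv:2402.07355*.

[15] Koskela, J., Karvonen, T., Łatuszyński, K. and Spanò, D. (2025). A debiased Bernoulli factory and unbiased estimation of a probability. *arXiv:2510.01941*.

[16] Liu, L., Zhang, Y., Yang, Z., Babanezhad, R. and Wang, Z. (2020). Infinite-dimensional game optimization via variational transport. Manuscript.

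[17] Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability* **15**.

[18] Paes Leme, R. and Niazadeh, R. (2026). Combinatorial Bernoulli factories with polynomially many coins. *arXiv:2611.17223*.

[19] Paes Leme, R. and Schneider, J. (2022). Multiparameter Bernoulli factories. *arXiv:2202.07216*.

[20] Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* **63**.

## A Proof of Theorem 4.1

### A.1 Reduction to Finite Spaces

**Lemma A.1.** Let $w(m)$ be the mean output of a particle algorithm with values in $[0,1]$. Then $w$ is consistent. Hence, if $w$ agrees with a consistent $\Phi$ on finitely supported measures, then $w=\Phi$.

*Proof.* Sampling from $\widehat m_M$ amounts to choosing uniform indices into $M$ independent draws from $m$. The first $t$ indices are distinct with probability at least $1-t^2/M$. In that case the first $t$ particles have law $m^{\otimes t}$. Thus
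$$
|\mathbb Ew(\widehat m_M)-w(m)|\le t^2/M+\mathbb P_m(N>t).
$$
Let $M\to\infty$ and then $t\to\infty$. □

### A.2 Proof of Part (a)

We have $\omega_j\le1/(jn)$ and $\|h_i\|_1\le2$. For each value of $\ell$, and for all particles,
$$
|X_\ell|\le\frac{(2\ell)!\,(2/r)^{2\ell}}{\ell!\,\ell!\,n^\ell}\le\Big(\frac{16}{nr^2}\Big)^\ell\le(\varepsilon/2)^\ell.\tag{A.1}
$$
Since $X_0\in[\varepsilon,1-\varepsilon]$, the output lies in $[0,1]$.

Step 3 uses at most $(\ell+1)n+\ell+1$ particles. Therefore $N\le(\ell+2)n+3\ell+1\le7\ell n$, and the scale is $7n$.

By Lemma A.1, it remains to prove unbiasedness when $\mathcal Z$ is finite. Apply (3.1) to $\Phi$ with $\alpha=0$, $b=1$ and $k=n$. The first term is $\mathbb EX_0$. In the remainder, condition on $t_1=t$ and on the particles that appear in it. Apply (3.1) with fresh particles to $D^2\Phi(\cdot)[h_1,h_2]$, now with $\alpha=\sigma_{t_1}$, $b=1-t_1$ and $k=2n$. Continue, using $k=jn$ in the $j$-th application.

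The completed term of order $2j$ is an integral over $0<t_1<\dots<t_j<1$. Sorted uniform points have density $j!$ on this set. The term therefore equals $\mathbb EX_j$, where $X_j$ is generated by Algorithm 1 given $\ell=j$. After $J$ applications,
$$
\Phi(m)=\sum_{j<J}\mathbb EX_j+R_J.
$$
The remainder $R_J$ integrates $\omega_1\cdots\omega_J$ times a derivative of order $2J$ over a set of volume $1/J!$. It obeys the bound (A.1) and tends to zero. Hence $\Phi(m)=\sum_{j\ge0}\mathbb EX_j=\mathbb EW$. □

### A.3 Proof of Parts (b) and (c)

For (b), consistency follows from Lemma A.1. On a section, write $\phi=\sum_{j\ge0}Q_j$, where
$$
Q_j(p)=\mathbb E_p\big[W\,\mathbf 1\{jn<N\le(j+1)n\}\big]
$$
and the case $N=0$ is included in $Q_0$. Summing over sequences of $(j+1)n$ labels expresses $Q_j$ as a homogeneous polynomial of that degree with nonnegative coefficients. On the simplex, $Q_j\le2^{-j}$. So for complex $p$ with $\|p\|_1\le1+1/(2n)$,
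$$
\sum_j|Q_j(p)|\le\sum_jQ_j(|p|)\le\sum_je^{(j+1)/2}\,2^{-j}<10.
$$
Cauchy's formula gives $\|D^j\phi\|\le10(2nj)^j\le j!\,(55n)^j$ for $j\ge1$.

For (c), take $\mathcal Z=\{0,1\}$ and write $p=m(\{1\})$. The functional $\frac12+\frac14\sin(p/r)$ is $r$-analytic. For $r\le1/20$, it takes the values $\frac14$ and $\frac34$ at two points of $[\frac14,\frac34]$ that are $\pi r$ apart. A factory of scale $n$, stopped after $3n$ particles, still has means that differ by at least $\frac14$ at these points. Pinsker's inequality bounds that difference by $Cr\sqrt n$. Thus $n\ge cr^{-2}$.

Finally, $\frac14+\frac12p^n$ has a factory using $n$ particles. Its derivative at $p=1$ forces $r\le4/n$. □

## B Proof of Theorem 4.2

### B.1 Poisson Resampling

Fix a list of $M$ points. We work with functions on $\mathbb R_+^M$ and their $C^s$ norms $\|\cdot\|_s$ with respect to $\ell_1$. The norm of a derivative is then its largest partial derivative in absolute value. Constants in this subsection depend only on $s$.

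For $t>0$, let $Y_t(p)$ have independent coordinates $t\cdot\mathrm{Poisson}(p_i/t)$, and put $P_tg(p)=\mathbb Eg(Y_t(p))$. For a probability vector $m$, one generates $Y_t(m)$ from a $\mathrm{Poisson}(1/t)$ number of particles. If $g$ is bounded and has two bounded continuous derivatives, then
$$
\partial_iP_tg=P_t\int_0^1\partial_ig(\cdot+ute_i)\,du,\tag{B.1}
$$
$$
\frac d{dt}P_tg(p)=\sum_ip_i\int_0^1u\,P_t\big[\partial_i^2g(\cdot+ute_i)\big](p)\,du.\tag{B.2}
$$
Identity (B.1) follows by differentiating the Poisson weights. For (B.2), we also use $\mathbb E[kF(k)]=\lambda\,\mathbb EF(k+1)$ for $k\sim\mathrm{Poisson}(\lambda)$. This expresses the derivative as
$$
\sum_i\frac{p_i}{t^2}\,\mathbb E\big[t\,\partial_ig(Y_t+te_i)-g(Y_t+te_i)+g(Y_t)\big],
$$
and Taylor's formula gives (B.2).

The monotone coupling of Poisson variables satisfies $\mathbb E\|Y_t(p)-Y_t(p')\|_1=\|p-p'\|_1$. Together with (B.1) and Jensen's inequality, this proves the first bound below. Integrating (B.2) proves the second:
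$$
\|P_tg\|_s\le\|g\|_s,\qquad|P_tg(p)-g(p)|\le\tfrac t2\,\|p\|_1\max_i\|\partial_i^2g\|_\infty.\tag{B.3}
$$

Let $k=\lfloor s/2\rfloor\ge1$, and define $A_t=\sum_{l=1}^{k+1}(-1)^{l+1}\binom{k+1}lP_{lt}$.

**Lemma B.1.** If $\|p\|_1\le2$ and $(k+1)t\le1$, then $|A_tg(p)-g(p)|\le C\|g\|_s\,t^{s/2}$.

*Proof.* Normalize $\|g\|_s=1$. Put $\theta=s-2k\in(0,2)\setminus\{1\}$ and $G(t)=P_tg(p)$ for $0<t\le1$.

For $1\le j\le k$, we claim that $G^{(j)}(t)$ is an integral of terms
$$
P_t\big[\partial_i^2\partial^\beta g(\cdot+tv)\big](p),\qquad|\beta|\le2j-2,\quad v\ge0,\quad\|v\|_1\le j,
$$
against a measure on $(i,\beta,v)$ that is independent of $t$ and has mass at most $C$. For $j=1$ this is (B.2). Differentiating such a term has two effects. Through $P_t$, it adds two derivatives and replaces $v$ by $v+ue_l$. Through the shift, it adds $\sum_lv_l\partial_l$. The mass grows by a factor of at most $1+j$, which proves the claim.

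Consider a term with $j=k$. Put $\Xi=\partial^\beta g$ and $\xi=\partial_i^2\Xi$, so that $\|\Xi\|_{2+\theta}\le C$. Removing the shift $tv$ changes the term by at most $Ct^{\min\{\theta,1\}}\le Ct^{\theta/2}$.

Next we smooth $\xi$ in the single direction $e_i$. Fix $\kappa\in C_c^\infty(0,1)$ with $\int\kappa=1$ and $\int u\kappa(u)\,du=0$. For $0<h\le1$, let
$$
\xi_h=\int\xi(\cdot+hue_i)\,\kappa(u)\,du=h^{-2}\int\Xi(\cdot+hue_i)\,\kappa''(u)\,du.
$$
The first expression gives $\|\xi_h-\xi\|_\infty\le Ch^\theta$. In the second, $\kappa''$ annihilates affine functions and each $\partial_l^2\Xi$ is of class $C^\theta$. Hence $\|\partial_l^2\xi_h\|_\infty\le Ch^{\theta-2}$ for *every* coordinate $l$. By (B.3), with $h=\sqrt t$,
$$
|P_t\xi(p)-\xi(p)|\le C(h^\theta+th^{\theta-2})\le Ct^{\theta/2}.
$$

Thus $G^{(k)}(t)$ is a constant plus $O(t^{\theta/2})$. Integrating $k$ times shows that $G(t)$ is a polynomial of degree at most $k$, with constant term $g(p)$, plus $O(t^{s/2})$. The weights of $A_t$ sum to one and annihilate $t,\ldots,t^k$. □

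### B.2 Construction of the Factory

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[\frac12,2]$ with $\chi(1)=1$. We also write $\chi$ for the function $\chi(\|p\|_1)$. Let $t_j=t_1\Gamma^{1-j}$, where $t_1\le1/(k+1)$ and $\Gamma>1$ are chosen below. Define
$$
g_0=\chi\cdot\big(\phi(p/\|p\|_1)-\tfrac12\big),\qquad
g_1=\chi\cdot(I-P_{t_1})g_0,\qquad
g_j=\chi\cdot(I-A_{t_j})g_{j-1}\quad(j\ge2).
$$
The value $g_j(p)$ depends only on the measure $\sum p_i\delta_{z_i}$, and not on the ambient list.

Normalization of $p$ and multiplication by $\chi$ have dimension-free derivative bounds on the support of $\chi$. By (B.3) and Lemma B.1, there is therefore $C_0=C_0(s)$ such that
$$
\|g_j\|_s\le C_0^{j+1}H,\qquad
\|g_1\|_\infty\le C_0^2Ht_1,\qquad
\|g_j\|_\infty\le C_0^{j+1}Ht_j^{s/2}\quad(j\ge2).
$$
Put $\lambda=C_0\Gamma^{-s/2}$. Then $\|g_j\|_\infty\le C_0^2Ht_1\lambda^{j-1}$ for all $j\ge1$. Since $q<s/2$, we can choose $\Gamma$ so that $\lambda\Gamma^q\le\frac12$. At a probability vector $m$, telescoping gives
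$$
\phi(m)=\tfrac12+P_{t_1}g_0(m)+\sum_{j\ge1}A_{t_{j+1}}g_j(m).
$$

Draw $\ell\ge1$ with $\mathbb P(\ell=j)=(1-\lambda)\lambda^{j-1}$, and output
$$
W=\tfrac12+g_0\big(Y_{t_1}(m)\big)+\frac1{(1-\lambda)\lambda^{\ell-1}}\sum_{l=1}^{k+1}(-1)^{l+1}\binom{k+1}l\,g_\ell\big(Y_{l\,t_{\ell+1}}(m)\big).
$$
Then $\mathbb EW=\phi(m)$. We have $|g_0|\le\frac12-\varepsilon$, and the last term is at most $2^{k+2}C_0^2Ht_1$ in absolute value. Taking $t_1=\varepsilon/(2^{k+2}C_0^2H)$ gives $W\in[0,1]$.

Given $\ell$, the particle count is Poisson with mean at most $(k+2)\Gamma^\ell/t_1$. Hence
$$
\mathbb EN^q\le C\,t_1^{-q}\sum_{j\ge1}\lambda^{j-1}\Gamma^{jq}\le(C_{s,q}H/\varepsilon)^q.
$$
Lemma A.1 extends unbiasedness to all $m$. □

## C Proofs for Regularized Games

### C.1 Proof of Proposition 2.1

Consider pairs of probability densities with values in $[\varphi(-2B),\varphi(2B)]$. They form a closed, bounded, convex subset of $L^2(\mu_0)\times L^2(\nu_0)$. The right side of (2.2), with its unique normalizing constants in $[-B,B]$, maps this set into itself. It sends weakly convergent sequences to sequences that converge pointwise, and hence in $L^2$. Schauder's theorem gives a fixed point.

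At a fixed point, let $u=a-\int f(\cdot,y)\,\nu^*(dy)$. Taking $g=u$ in the variational form gives
$$
\iint f\,d\mu\,d\nu^*+D(\mu\|\mu_0)\ge a-\int\psi^*(u)\,d\mu_0.
$$
Equality holds exactly when $u$ attains the supremum. By concavity in $g$, this means $\mu=\varphi(u)\mu_0=\mu^*$. So $\mu^*$ is the unique best response to $\nu^*$, and likewise with the players exchanged. Equilibria of a zero-sum game are interchangeable, so the equilibrium is unique. □

### C.2 Regularity of the Equilibrium

Choose $\Lambda\ge1$ with $\varphi,\varphi'\in[1/\Lambda,\Lambda]$ on $[-2B,2B]$. In the analytic case, choose it as in Theorem 4.3. For $m\in\mathcal P(\mathcal X\times\mathcal Y)$, take the marginals of $m$ as reference measures. For $x\in\mathcal X$, define
$$
\Phi_x(m)=\frac1{2\Lambda}\,\varphi\Big(a-\int f(x,y)\,\nu^*(dy)\Big)\in\Big[\frac1{2\Lambda^2},\frac12\Big].
$$

Consider a section through the points $(x_i,y_i)$, $i\le M$. Use two blocks of labels, one for $x,x_1,\ldots,x_M$ and one for $y_1,\ldots,y_M$, with weight vector $\rho=(0,p,p)$. Let $F$ be the skew-symmetric matrix with entries $f$ from the first block to the second, and with zero diagonal blocks. Let $E$ embed $\mathbb R^2$ as the vectors that are constant on each block. Then (2.2) reads
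$$
\mathcal H(u,c;\rho):=\big(u+F(\rho\varphi(u))-Ec,\ \ E^\top(\rho\varphi(u))-\mathbf 1\big)=0.\tag{C.1}
$$
The solution has $\|u\|_\infty\le2B$. We use the $\ell_1$ norm for $\rho$, and the sup norm for $(u,c)$ and $\mathcal H$.

**Lemma C.1.** Let $\tau\ge0$ be a vector with mass in $[1/\Lambda,\Lambda]$ on each block. The map
$$
J_\tau(w,e)=\big(w+F(\tau w)-Ee,\ E^\top(\tau w)\big)
$$
is invertible on real vectors, and $\|J_\tau^{-1}\|\le20\Lambda B^2$.

*Proof.* Let $J_\tau(w,e)=(h,g)$ have norm at most $1$, and put $S=\|\tau w\|_1$. Averaging the first equation over each block with weights $\tau$ gives $\|e\|_\infty\le2\Lambda+BS$. Pair the first equation with $\tau w$. The term containing $F$ vanishes by skew-symmetry, so
$$
\sum_i\tau_iw_i^2=\langle\tau w,h\rangle+\langle g,e\rangle\le3BS+4\Lambda.
$$
By Cauchy-Schwarz, $S^2\le6\Lambda BS+8\Lambda^2$, and so $S\le8\Lambda B$. It follows that $\|e\|_\infty\le10\Lambda B^2$ and $\|w\|_\infty\le19\Lambda B^2$. This bound also forces the kernel to be trivial. □

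**Lemma C.2.** Uniformly in $x$, $f$ and the spaces:

(i) $\Phi_x$ is consistent.

(ii) If $\varphi$ is locally $C^s$ for a non-integer $s>2$, then $\|\Phi_x\|_s\le C(\varphi,B,s)$.

(iii) If $\varphi$ is analytic, then $\Phi_x$ is $c(\Lambda B)^{-6}$-analytic.

*Proof.* (i) Evaluate the population solution $(u,c)$ at $x$ and at $M$ sampled pairs. Insert it into (C.1) with the empirical weights $\widehat\rho$. Each coordinate of the residual is the deviation of an average of bounded terms from its population value. Conditionally on the point indexing that coordinate, at least $M-1$ of the terms are independent with that mean. By Hoeffding's inequality and a union bound, the residual tends to zero in probability.

Subtract the equation for the empirical solution $(\widehat u,\widehat c)$. By the mean value theorem, the residual equals $J_\tau(u-\widehat u,c-\widehat c)$, where $\tau=\widehat\rho\,\varphi'(\widetilde u)$ and $\|\widetilde u\|_\infty\le2B$. Lemma C.1 and bounded convergence give consistency. The same subtraction shows that the finite solution is continuous in the weights and payoff entries. This gives the required measurability.

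(ii) The bilinear maps $(\rho,g)\mapsto F(\rho g)$ and $(\rho,g)\mapsto E^\top(\rho g)$ have norm at most $B$ from $\ell_1\times\ell_\infty$ to $\ell_\infty$. The link acts coordinatewise. On the relevant bounded set, the $C^s$ norm of $\mathcal H$ is therefore bounded independently of $M$.

The Jacobian of $\mathcal H$ in $(u,c)$ is $J=J_{\rho\varphi'(u)}$, so the implicit function theorem applies. Each derivative of the solution of order $j\le\lfloor s\rfloor$ is a sum of compositions of $J^{-1}$ and of derivatives of $\mathcal H$ of order at most $j$. The number of summands depends only on $j$. All factors are uniformly bounded. In particular, the solution is uniformly Lipschitz in $p$, which makes all factors uniformly Hölder of order $s-\lfloor s\rfloor$.

(iii) Within distance $1/(2\Lambda)$ of $[-2B,2B]$, Cauchy's estimates give $|\varphi'|\le2\Lambda^2$ and $|\varphi''|\le8\Lambda^3$. Let $\bar w$ solve (C.1) at a real weight vector $\bar\rho$, with Jacobian $J$. On complex vectors, $\|J^{-1}\|\le40\Lambda B^2$. For $\|w-\bar w\|\le\delta\le1/(2\Lambda)$ and $\|\rho-\bar\rho\|_1\le\varrho$,
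$$
\|D_w\mathcal H(w;\rho)-J\|\le B(2\Lambda^2\varrho+16\Lambda^3\delta),\qquad
\|\mathcal H(\bar w;\rho)\|\le B\Lambda\varrho.
$$
Take $\delta=c_1\Lambda^{-4}B^{-3}$ and $\varrho=c_2\Lambda^{-6}B^{-6}$, with $c_1$ small and $c_2\le c_1/80$. Then $w\mapsto w-J^{-1}\mathcal H(w;\rho)$ is a $\frac12$-contraction of the $\delta$-ball into itself.

Its fixed point is a uniform limit of holomorphic functions of $\rho$. It agrees with the equilibrium at real weights near $\bar\rho$. Thus the section of $\Phi_x$ extends holomorphically, with modulus at most $\frac12$, to a ball of radius $\varrho/2$. Apply (2.3). □

### C.3 Upper Bounds in Theorem 4.3

We prove (1)⇒(2) in both parts. In each round, draw $x\sim\mu_0$, run a factory for $\Phi_x$ on fresh particles, and accept $x$ with probability $W$. The accepted mass in one round is $\mu^*/(2\Lambda)$. So the first accepted point has law $\mu^*$, and the number $R$ of rounds is geometric with mean $2\Lambda$. An independent run, with the players exchanged, samples $\nu^*$.

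In part (A), use Theorem 4.1 with $\varepsilon=1/(2\Lambda^2)$ and $r=c(\Lambda B)^{-6}$. Round $i$ uses at most $8\ell_in_0$ particles, where $n_0=O(\Lambda^{14}B^{12})$ and the $\ell_i$ are independent. Since $\mathbb Ee^{\ell_i/2}\le5$,
$$
\mathbb P(R>k)\le e^{-k/(2\Lambda)},\qquad\mathbb P\Big(\sum_{i\le k}\ell_i>6k\Big)\le4^{-k}.
$$
Taking $k=\lceil8\Lambda\rceil j$ shows that the two runs together have scale $O(\Lambda n_0)$.

In part (B), we may assume $q\ge1$. Use Theorem 4.2 with a non-integer order in $(2q,s)$. The count $N_i$ of round $i$ is independent of the event $\{R\ge i\}$. Minkowski's inequality bounds the $L^q$ norm of the total count of one run by
$$
\|N_1\|_q\sum_i\mathbb P(R\ge i)^{1/q}\le C(\varphi,B,q).
$$

For (2)⇒(3), stop the exact algorithm when the budget is exhausted and output an arbitrary pair. The error is at most the probability of exhaustion. □

### C.4 Converse in Theorem 4.3

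Fix $T\ge1$. Let $\mathcal X=\{-,0,+\}$ and $\mathcal Y=\{0,1\}$, with
$$
f(-,y)=1,\qquad f(+,y)=-1,\qquad f(0,y)=-T(2y-1).
$$
Let $\mathcal O$ be the product of the two open simplices. Let $\Theta:\mathcal O\to\mathcal O$ send the reference measures to the equilibrium.

*Step 1: regularity of $\Theta$.* Each output probability of an $N$-particle algorithm is a polynomial $P_N(\mu_0,\nu_0)$ of degree at most $2N$. At complex arguments, $|P_N|\le\|\mu_0\|_1^N\|\nu_0\|_1^N$. Fix a closed box in $\mathcal O$.

In part (A), $P_{N+1}-P_N$ is at most $Ce^{-cN}$ on the box. A polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $R^n$ on the Bernstein ellipse of parameter $R>1$ [6]. Apply this in each variable, with $R$ close to $1$. The telescoping series then converges on a complex neighborhood of the box, so $\Theta$ is analytic.

In part (B), note that $|p+\zeta|\le p+\mathrm{Re}\,\zeta+|\zeta|^2/(2p)$ for $p>0$. A zero-sum complex perturbation of size $N^{-1/2}$ therefore increases $\|\mu_0\|_1$ and $\|\nu_0\|_1$ by $O(1/N)$. Cauchy's formula gives $\|P_N\|_{C^M}\le C_MN^{M/2}$ on the box, for every $M$. For non-integer $s'<M$, the interpolation inequality for Hölder norms states that
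$$
\|g\|_{C^{s'}}\le C\|g\|_\infty^{1-s'/M}\|g\|_{C^M}^{s'/M}.
$$
It yields
$$
\|P_{2N}-P_N\|_{C^{s'}}\le CN^{-q(1-s'/M)+s'/2}.
$$
If $s'<2q$ and $M$ is large, this is summable over dyadic $N$. Hence $\Theta$ is locally $C^{s'}$ for every $s'<s$.

*Step 2: recovery of the link.* Below, "regular" means analytic in part (A), and $C^{s'}$ for a given non-integer $s'\in(1,s)$ in part (B).

The map $\Theta$ has an explicit inverse. Given $(\mu,\nu)\in\mathcal O$, put $t=T(2\nu(1)-1)$, and let $a$ be the unique root of
$$
\frac{\mu(-)}{\varphi(a-1)}+\frac{\mu(0)}{\varphi(a+t)}+\frac{\mu(+)}{\varphi(a+1)}=1.\tag{C.2}
$$
The three summands are the coordinates of $\mu_0$, and $\nu_0$ is obtained similarly. Since $\varphi'>0$, this inverse is $C^1$. The Jacobian of $\Theta$ is therefore invertible, and $\Theta^{-1}$ is regular. So are the ratios $R_x(\mu,\nu)=\mu(x)/\mu_0(x)$.

Fix $t_0\in(-T,T)$ and a small value of $\mu(0)$. Since $\varphi(-1)<1<\varphi(1)$, some interior value of $\mu(+)$ solves (C.2) with $a=0$ and $t=t_0$. Transferring mass from $-$ to $+$ changes $a$ at a nonzero rate. The same is then true of $R_-=\varphi(a-1)$.

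By the implicit function theorem, the equation $R_-=\varphi(-1)$ determines $\mu(+)$ as a regular function of $t$ near $t_0$. Along this curve $a=0$, so $\varphi(t)=R_0$ is regular. Since $t_0$ and $T$ are arbitrary, (3)⇒(1) follows in both parts. □

## D Proof of Theorem 4.4

Let $m$ be the law of $(z_0,\xi_0,\ldots,\xi_{K-1})$, and put $\Phi(m)=\frac12+\frac14\int h\,d\pi_K$. Its values lie in $[\frac14,\frac34]$. The recursion (4.1) is defined for every $m$, because $V(z,\cdot)$ is bounded. A section of $\Phi$ is computed by the weighted particle system
$$
z_i^{k+1}=z_i^k-\eta\sum_jp_jV(z_i^k,z_j^k)+\xi_i^k.
$$

*Consistency.* Couple $M$ equally weighted particles with independent copies of (4.1) that have the same initial points and noises. The mean distance $\Delta_k$ between a particle and its copy satisfies
$$
\Delta_0=0,\qquad\Delta_{k+1}\le(1+2\eta L)\Delta_k+C\eta L/\sqrt M.
$$
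By Cauchy's estimate, $h$ is Lipschitz on $\mathbb R^{2d}$. So $\Phi$ is consistent.

*Linear stability.* Fix a probability vector $\bar p$ with trajectory $\bar z$. Linearizing at time $k$ gives
$$
(A^kw)_i=\sum_j\bar p_j\big(\partial_zV(\bar z_i^k,\bar z_j^k)\,w_i+\partial_{z'}V(\bar z_i^k,\bar z_j^k)\,w_j\big).
$$
On $L^2(\bar p)$ we have $\|A^k\|\le2L$. For real $w$, the terms of $\langle w,A^kw\rangle$ containing $\nabla^2_{xy}f$ cancel on exchanging $i$ and $j$. Hence $\langle w,A^kw\rangle\ge\|w\|^2$. It follows that $\|I-\eta A^k\|\le1-\eta/2$, also on complex vectors.

Suppose that $w^0=0$ and $w^{k+1}=(I-\eta A^k)w^k-\eta e^k$, with $\|e_i^k\|_2\le\epsilon$ at all earlier times. Then $\|w^k\|_{L^2(\bar p)}\le2\epsilon$. The matrix $\partial_zV$ is symmetric with spectrum in $[1,L]$. So each particle, including those of weight zero, satisfies
$$
\|w_i^{k+1}\|_2\le(1-\eta)\|w_i^k\|_2+\eta(2L+1)\epsilon.
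$$
Therefore
$$
\max_i\|w_i^{k+1}\|_2\le3L\epsilon.\tag{D.1}
$$

*Analyticity.* Put $\delta=1/(12L^2)$ and $\varrho=1/(72L^4)$. Let $p$ be complex, with $\sum p_i=1$ and $\|p-\bar p\|_1\le\varrho$, and set $w=z-\bar z$. We show by induction that $\|w_i^k\|_2\le\delta$ for all $i$ and $k$.

Assume this up to time $k$. Then $w$ obeys the linear recursion above, with an error made of two parts.

- The change of weights contributes at most $L\varrho$. This uses the oscillation bound on $V$ and the fact that $p-\bar p$ has sum zero.
- The Taylor remainder of $V$ contributes at most $2L\delta^2$. Indeed, $\zeta\mapsto V(\bar z_i+\zeta w_i,\bar z_j+\zeta w_j)$ is holomorphic for $|\zeta|<1/\delta$, and its derivative is bounded by $2L\delta$.

By (D.1), $\max_i\|w_i^{k+1}\|_2\le3L^2\varrho+6L^2\delta^2=\delta$. This closes the induction.

The trajectory thus stays in $\mathcal T$ and is holomorphic in $p$. The section $\frac12+\frac14\sum_ip_ih(z_i^K)$ has modulus at most $1$. By (2.3), $\Phi$ is $1/(72eL^4)$-analytic. Theorem 4.1 with $\varepsilon=\frac14$ gives a factory $W$ of scale $CL^8$, and $4W-2$ is the required estimator. □
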